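\documentclass[10pt]{amsart}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,norelsize]{algorithm2e}

\title{Learning Tree Transducers with Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rhs}{\operatorname{rhs}}
\newcommand{\ax}{\operatorname{ax}}
\newcommand{\DIV}{\mathrm{DIVIDE}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}

\begin{document}

\begin{abstract}
We prove that total deterministic top-down tree transducers with regular look-ahead are learnable in polynomial time, either from translation and equivalence queries or from polynomially many characteristic examples. The learner is told nothing about the look-ahead, and its hypothesis is a table from which the translation is computed in polynomial time. For deterministic bottom-up tree transducers we give a second polynomial-time query algorithm, whose hypotheses are themselves bottom-up transducers.
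\end{abstract}

\maketitle

\section{Introduction}

A tree transducer is a finite-state program that rewrites a term by structural recursion. It may delete, reorder and copy the translations of subterms, which makes it a basic model of syntax-directed translation and document transformation. The deterministic top-down transducer with regular look-ahead, introduced in \cite{eng77}, consults a bottom-up automaton before choosing a rule. This model contains both the deterministic top-down and the deterministic bottom-up transducers. It is as expressive as bottom-up transducers with several registers \cite{fkv}. The survey \cite{maneth} gives further background.

\subsection{Learning tree transducers}

Subsequential string transducers can be learned from examples \cite{ostia} and from queries \cite{vilar}. Lemay, Maneth and Niehren \cite{lmn} extended the first of these results to deterministic top-down tree transducers on a given path-closed domain, and \cite{bln16} allows any given regular domain. Neither algorithm treats look-ahead. Boiret, Lemay and Niehren \cite{bln12} learn look-ahead in the case of strings, with bounds measured against a particular normal form. Boja\'nczyk \cite{boj} learns a larger class of string functions, provided that each output symbol is labelled with the input position that produced it.

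For trees, canonical forms are known when the look-ahead automaton is fixed in advance \cite{ems}, and for deterministic bottom-up transducers \cite{fsm}. The latter form is computed in polynomial time only under a hypothesis that can be doubly exponentially expensive to enforce (Proposition \ref{blowup}). To our knowledge, polynomial-time learnability has remained open both for transducers with look-ahead and for the special case of bottom-up transducers.

\subsection{Towards look-ahead}

Our starting point for bottom-up transducers is the work of Beros and de la Higuera \cite{bh} on string transducers with many outputs. They handle a whole set of incomparable strings as one value, and they cut it at a \emph{valid antichain}: a maximal antichain of its prefix tree below whose members all subtrees are equal. Such a cut writes the set as a product from which a factor can be cancelled. The valid antichains are linearly ordered, so there is an extreme one for a learner to aim at.

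We observe that the same configuration arises in a deterministic tree transducer. The copies of the translation of an input subtree hang from an antichain of the output, and they are all equal. We use the linear order in the second of our two results.

\begin{enumerate}
\item Reading a tree as its set of branches turns copying into multiplication. We show how to divide by a matrix of outputs. A total transducer $M$ with $k$ states and $n$ look-ahead states is then learned in deterministic polynomial time, with translation queries and at most $n(k+1)+\lceil\log_2|M|\rceil+1$ equivalence queries (Theorem \ref{main}). It is also learned without queries from polynomially many examples (Theorem \ref{passive}). Both results cover partial transducers whose look-ahead decides the domain.
\item The linear order makes the states of a bottom-up transducer behave like lines, any two of which meet in at most one point. A bottom-up transducer with $n$ states is then learned in polynomial time by a bottom-up transducer, which has at most $n^2+n$ states if $n$ is known (Theorem \ref{proper}).
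\end{enumerate}

These bounds hold for every transducer that computes the target, including the smallest. No normal form is assumed and copying is unrestricted. The time is polynomial in the size of the outputs \emph{with equal subtrees shared}, which can be exponentially less than their written length. The hypotheses in (1) are tables and not transducers.

Several tools are borrowed. Enlarging a non-singular Hankel matrix at each counterexample is the method of \cite{beimel,mw} for weighted automata over a field, and it descends from \cite{ang87}. We rely on the non-commutative rank algorithm of \cite{iqs}. Our removal of a matrix inverse is Strassen's method \cite{strassen}, expanded around a matrix point as in \cite{hw}. Unique factorization of one-variable terms goes back to \cite{eng80} and underlies \cite{fsm}; we prove the version that we need. The rule that $n+1$ collinear points reveal a line is familiar from covering problems \cite{lm}.

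\section{Notation}

\begin{itemize}
\item $\Sigma$ and $\Omega$ are the ranked input and output alphabets, both known to the learner. $T_\Omega(X)$ is the set of terms with variables in $X$, and $T_\Omega$ is the set of \emph{trees}, that is, terms without variables. We assume $|T_\Omega|\ge 2$. Input symbols have rank at most a constant $d\geq 1$.
\item $u[v_1,\dots,v_\ell]$ is the result of substituting $v_i$ for every occurrence of $x_i$ in $u$. With one variable we write $x$ and $u[v]$.
\item The symbol $\bot$ means ``undefined''. It is never substituted for a variable, and $\bot[v]=\bot$.
\item The \emph{size} $|t|$ is the number of distinct subterms of $t$, and $|\bot|=1$. Unless we say otherwise, terms are stored as acyclic graphs with one vertex for each distinct subterm.
\item A \emph{context} $C$ is an input term with exactly one occurrence of a hole $\square$. Its \emph{depth} is the distance from the root to the hole. Filling the hole with $s$ gives $C[s]$.
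\end{itemize}

\section{Translations and Transducers}

A \emph{translation} is a function $f:T_\Sigma\to T_\Omega\cup\{\bot\}$.

\begin{Definition}
A \emph{look-ahead transducer (LAT)} $M$ with states $1,\dots,k$ consists of
\begin{enumerate}
\item a complete deterministic bottom-up tree automaton with state set $Q$, which assigns a \emph{look-ahead state} $\delta(s)\in Q$ to every input tree $s$;
\item a term $\rhs_j(\sigma,q_1,\dots,q_\ell)$ over $\Omega$, in variables $x_{i,j'}$ with $i\le \ell$ and $j'\le k$, for each $j\le k$, each $\sigma\in\Sigma$ of rank $\ell$ and all $q_1,\dots,q_\ell\in Q$;
\item an \emph{axiom} $\ax(q)\in T_\Omega(\{x_1,\dots,x_k\})\cup\{\bot\}$ for each $q\in Q$.
\end{enumerate}
The tree $M_j(\sigma(s_1,\dots,s_\ell))$ is obtained from $\rhs_j(\sigma,\delta(s_1),\dots,\delta(s_\ell))$ by substituting $M_{j'}(s_i)$ for $x_{i,j'}$. The translation of $M$ is
\[ f(s)=\ax(\delta(s))[M_1(s),\dots,M_k(s)]. \]
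We write $n=|Q|$, $h$ for the greatest height of a right-hand side or axiom, and $|M|$ for the length of the description of $M$, alphabets included.
\end{Definition}

A total deterministic top-down transducer with regular look-ahead becomes an LAT when its missing rules, which are never used, are filled in arbitrarily. So does a partial one whose domain is a union of look-ahead classes. An LAT with $k=1$ is a \emph{deterministic bottom-up transducer} with state set $Q$ and final outputs $\ax(q)$. Missing bottom-up rules cost one extra sink state.

\begin{Proposition}\label{context}
Let $f$ be the translation of an LAT $M$.
\begin{enumerate}
\item $|f(t)|\le |M|\,|t|$ for all $t$.
\item For each $q\in Q$ and each context $C$ there is $G_q(C)\in T_\Omega(\{x_1,\dots,x_k\})\cup\{\bot\}$ such that $f(C[s])=G_q(C)[M_1(s),\dots,M_k(s)]$ whenever $\delta(s)=q$. Variables occur in $G_q(C)$ at depth at most $h(\operatorname{depth}(C)+1)$.
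\end{enumerate}
\end{Proposition}

\begin{proof}
For (1), each distinct subtree of $t$ contributes one instance of $k$ right-hand sides, and one axiom is added. For (2), define $G_q(C)$ by running $M$ on $C$ with look-ahead state $q$ and values $x_1,\dots,x_k$ at the hole. Each node above the hole adds at most $h$ to the depth of a variable, and so does the axiom.
\end{proof}

\section{Ordering valid antichains}\label{order-section}

We begin with interpolation. The procedure is a variant of anti-unification \cite{plotkin}.

\begin{Lemma}\label{interp}
Let $V_1,\dots,V_\ell$ be finite sets of at least two trees each. A term in $x_1,\dots,x_\ell$ is determined by its values on $V_1\times\dots\times V_\ell$. For $\ell\le d$, one can decide in polynomial time whether prescribed values come from a term, and find that term.
\end{Lemma}

\begin{proof}
Choose points $a_0,\dots,a_\ell$ of the product such that $a_i$ differs from $a_0$ exactly in coordinate $i$. Call $(u[a_0],\dots,u[a_\ell])$ the \emph{profile} of a term $u$. No term $u\ne x_i$ has the profile of $x_i$. Indeed, if $x_i$ occurs in $u$, then $u[a_0]$ has greater height than $x_i[a_0]$, and otherwise $u[a_0]=u[a_i]$.

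Hence a term is recovered from its profile as follows. On the profile of $x_i$, return $x_i$. On any other profile the roots must agree; output the common root and recurse on the tuples of children. Only polynomially many $(\ell+1)$-tuples of subtrees can arise. Finally, check the result against all the prescribed values.
\end{proof}

Fix a finite index set $E$, which will later be a set of contexts.

\begin{Definition}
A \emph{pattern} is a tuple $A=(A(C))_{C\in E}$ with entries in $T_\Omega(\{x\})\cup\{\bot\}$. Substitution is entrywise, and a position of $A$ is a position in one of its entries. A term or pattern is \emph{open} if $x$ occurs in it. A pattern that is not open is a \emph{column}.

A \emph{valid antichain} of two distinct columns $R,R'$ is a triple $(A,v,v')$, with $v,v'\in T_\Omega$, such that $A[v]=R$ and $A[v']=R'$.
\end{Definition}

In such a triple $A$ is open and $v\ne v'$. The name refers to the positions of $x$ in $A$. Below all of them $R$ has one and the same subtree, and so has $R'$. The antichains of \cite{bh} meet every branch, whereas ours need only meet the branches on which $R$ and $R'$ disagree.

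\begin{Example}\label{line-ex}
The columns $\big(g(a(b),a(b)),\,e(a(b))\big)$ and $\big(g(a(c),a(c)),\,e(a(c))\big)$ have two valid antichains. Their patterns are $\big(g(a(x),a(x)),\,e(a(x))\big)$ and $\big(g(x,x),\,e(x)\big)$. The first is obtained from the second by substituting $a(x)$.
\end{Example}

As in \cite{bh}, two valid antichains can be compared by looking at a single branch.

\begin{Theorem}\label{linear}
If $(A,v,v')$ and $(B,w,w')$ are valid antichains of $R,R'$, then $A=B[u]$ or $B=A[u]$ for some open term $u$.
\end{Theorem}

\begin{proof}
Take a position at which $R$ and $R'$ have different labels. It lies at or below an occurrence $\alpha$ of $x$ in $A$, and at or below an occurrence $\alpha'$ of $x$ in $B$. By symmetry, assume that $\alpha'$ is at or above $\alpha$. Let $u$ be the subterm of $A$ at $\alpha'$. Then $u$ is open, $u[v]=w$ and $u[v']=w'$. Thus $B[u]$ and $A$ agree at $v$ and at $v'$, and they are equal by Lemma \ref{interp}.
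\end{proof}

\begin{Definition}
A \emph{line} is an open pattern $L$ such that $L=B[u]$ implies $u=x$. A column \emph{lies on} $L$ if it equals $L[v]$ for a tree $v$. This $v$ is unique and is called its \emph{coordinate}.
\end{Definition}

Lines are the onward patterns: as much output as possible has been absorbed into the variable. The second pattern of Example \ref{line-ex} is a line.

\begin{Corollary}\label{lines}\leavevmode
\begin{enumerate}
\item Two distinct columns lie on at most one common line. In polynomial time one can find it or determine that there is none.
\item Every open pattern $A$ is uniquely of the form $\overline A[u]$ with $\overline A$ a line. If also $A=B[w]$, then $B=\overline A[u']$ and $u=u'[w]$ for some open term $u'$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Uniqueness in (1) follows from Theorem \ref{linear}. To find the line, try all pairs of distinct subtrees $v,v'$ of the two columns, interpolate, and keep a valid antichain in which $v$ has the greatest height. Its pattern is a line, since a factorization $B[u]$ with $u\neq x$ would give the valid antichain $(B,u[v],u[v'])$.

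In (2), removing a factor $u\ne x$ reduces the least depth of $x$, so repeated removal ends at a line. For $v\ne v'$ the distinct columns $A[v]$ and $A[v']$ lie on this line. It is therefore unique, and so is $u$. For the last claim, write $B=\overline B[u']$ and apply uniqueness to $A=\overline B[u'[w]]$.
\end{proof}

A rule of a tree transducer has several arguments. The next lemma shows that factors found in the arguments separately can be removed together.

\begin{Lemma}\label{joint}
Let $L$ be a line, $z$ a term in $x_1,\dots,x_\ell$, $u_1,\dots,u_\ell$ open terms, and $V_1,\dots,V_\ell$ sets of two trees each. Given $i$ and an assignment $a$ of values in $V_j$ to the variables $x_j$ with $j\ne i$, let $z_a$ be the resulting term in $x=x_i$. Suppose that for all $i$ and $a$ there is a pattern $B$ with $L[z_a]=B[u_i]$. Then $z=\tau[u_1[x_1],\dots,u_\ell[x_\ell]]$ for some term $\tau$.
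\end{Lemma}

\begin{proof}
Consider an occurrence of $x_i$ in $z$. Choose assignments $a,a'$ that differ on every other variable. By Corollary \ref{lines}(2), both $z_a$ and $z_{a'}$ have the form $u'[u_i]$. So there are positions $\alpha$ and $\alpha'$, at or above our occurrence, at which $z_a$ and $z_{a'}$ respectively have the subterm $u_i$.

The greatest depth of $x_i$ is then the same in the subterms of $z$ at $\alpha$ and at $\alpha'$. These positions lie on one branch, so $\alpha=\alpha'$. The subterm of $z$ at $\alpha$ takes the same value under $a$ and $a'$. Hence it contains no variable other than $x_i$, and it equals $u_i[x_i]$.

Any two of the occurrences obtained in this way are equal or disjoint, because a term is not a proper subterm of itself and $u_i[x_i]$ does not contain $x_j$ for $j\neq i$. Replacing each of them by its variable gives $\tau$.
\end{proof}

\section{Dividing by tables}\label{division-section}

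When $k>1$, an output contains several antichains at once, and they vary with the unknown look-ahead state. We shall cancel them all together without locating any of them.

\subsection{Trees as sets of incomparable strings}

Let $\Gamma$ consist of the symbols of rank $0$ in $\Omega$ and the pairs $\langle\omega,i\rangle$ with $\omega\in\Omega$ and $1\le i\le\operatorname{rank}(\omega)$. Let $\mathcal A=\mathbb Q\langle\Gamma\rangle$ be the ring of polynomials in the non-commuting letters $\Gamma$. Define
\[ \br{\bot}=0,\qquad \br{\omega}=\omega,\qquad \br{\omega(t_1,\dots,t_p)}=\sum_{i=1}^p\langle\omega,i\rangle\br{t_i}\quad(p\ge1). \]
Thus $\br t$ is the sum of the branches of $t$. These are pairwise incomparable strings, and they determine $t$.

For a term $u$, let $u^{(j)}$ be the sum of the paths leading to occurrences of $x_j$, and let $u^{(0)}$ be the sum of the branches that end in a symbol of $\Omega$. For $u=\bot$ all of these are $0$. Then
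\begin{equation}\label{subst}
\br{u[v_1,\dots,v_k]}=u^{(0)}+\sum_{j=1}^k u^{(j)}\br{v_j}.
\end{equation}
Each product here is an antichain followed by a common set of suffixes. This is the product $P*S$ of \cite{bh}.

\begin{Definition}
An $r\times r$ matrix over $\mathcal A$ is \emph{full} if it is not the product of an $r\times(r-1)$ matrix and an $(r-1)\times r$ matrix over $\mathcal A$. The empty matrix is full. A \emph{table} is a matrix with entries in $T_\Omega\cup\{\bot\}$, which we identify with its image under $\br\cdot$. The \emph{rank} of a translation $f$ is the supremum of those $r$ for which some table $(f(C_i[b_j]))_{i,j\le r}$ is full.
\end{Definition}

\begin{Proposition}\label{rank}
The translation of an LAT has rank at most $n(k+1)$.
\end{Proposition}

\begin{proof}
If $\delta(s)=q$, put $\phi_{q,0}(s)=1$ and $\phi_{q,j}(s)=\br{M_j(s)}$ for $1\le j\le k$. If $\delta(s)\neq q$, let all of these be $0$. By Proposition \ref{context} and \eqref{subst},
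\[ \br{f(C[s])}=\sum_{q\in Q}\sum_{j=0}^k G_q(C)^{(j)}\,\phi_{q,j}(s). \]
Every table of $f$ is therefore a product with inner dimension $n(k+1)$.
\end{proof}

\subsection{Division}

A \emph{point} $Y$ assigns to each $\gamma\in\Gamma$ a rational $D\times D$ matrix $Y_\gamma$, for some $D\geq1$. Evaluating an $r\times r$ matrix $H$ over $\mathcal A$ at $Y$ gives a rational $rD\times rD$ matrix $H(Y)$. We use two published results.

\begin{Theorem}\label{cited}\leavevmode
\begin{enumerate}
\item \textup{(Cohn \cite{cohn}, Amitsur \cite{amitsur}; see also \cite{hw}.)} A square matrix of non-commutative polynomials over $\mathbb Q$ is full if and only if it is invertible at some point.
\item \textup{(Ivanyos, Qiao and Subrahmanyam \cite[Theorem 1.5]{iqs}.)} Given rational square matrices $\Lambda_0,\dots,\Lambda_p$, one can decide in deterministic polynomial time whether $\sum_i\Lambda_i\otimes Z_i$ is invertible for some rational square matrices $Z_i$ of a common size, and find such matrices if they exist.
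\end{enumerate}
\end{Theorem}

\begin{Lemma}\label{point}
In polynomial time one can decide whether a square table $H$ is full and, if it is, find a point at which it is invertible.
\end{Lemma}

\begin{proof}
The graph of a tree $t$, together with one final vertex, is an acyclic automaton accepting the branches of $t$. Take the disjoint union of these automata over the entries of $H$ other than $\bot$. Let $J$ be its transition matrix, which is strictly triangular and has linear forms in $\Gamma$ as entries. Then $H=U(I-J)^{-1}V$. Here row $i$ of $U$ marks the roots of the entries in row $i$ of $H$, and column $j$ of $V$ marks the final vertices of the entries in column $j$. Put
\[ \Lambda=\begin{pmatrix}I-J&V\\U&0\end{pmatrix}=\Lambda_0+\sum_{\gamma}\Lambda_\gamma\gamma. \]
At every point $Y$ the block $I-J(Y)$ is invertible, with Schur complement $-H(Y)$. So $\Lambda(Y)$ is invertible exactly when $H(Y)$ is.

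Apply Theorem \ref{cited}(2) to $\Lambda_0$ and the $\Lambda_\gamma$. If the answer is negative, then $H$ is invertible at no point, so it is not full. Otherwise we obtain $Z_0$ and $Z_\gamma$. Replace $Z_0$ by $Z_0+aI$, for an integer $a$ chosen so that this matrix is invertible and the sum stays invertible. Only polynomially many values of $a$ are excluded, since both determinants are non-zero polynomials in $a$. Now take $Y_\gamma=Z_\gamma Z_0^{-1}$.
\end{proof}

Given the sets $S$, $P*S$ and $S'$, cancellation yields $P*S'$. The next theorem performs this operation with a table in place of $S$.

\begin{Theorem}\label{divide}
There is a polynomial-time procedure $\DIV(\bu,H,\bv,\beta)$ with the following specification. Its arguments are a $1\times r$ table $\bu$, a full $r\times r$ table $H$, an $r\times1$ table $\bv$, and an integer $\beta\ge1$ in unary. It always returns $\bot$ or a tree of size at most $\beta$. If $w\in T_\Omega\cup\{\bot\}$, $|w|\le\beta$, and
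\[ \begin{pmatrix}H&\bv\\ \bu&w\end{pmatrix} \]
is not full, then it returns $w$.
\end{Theorem}

\begin{proof}
For $r=0$ we return $\bot$. For $r\ge1$, use Lemma \ref{point} to find a point $Y$, of dimension $D$, with $H(Y)$ invertible. Let $\theta$ be a commuting indeterminate. Define a homomorphism $\psi$ from $\mathcal A$ to the $D\times D$ matrices over $\mathcal A[\theta]$ by
\[ \psi(\gamma)=(1-\theta)Y_\gamma+\theta\gamma I, \]
and apply it to matrices entrywise. Setting $\theta=0$ gives evaluation at $Y$, and setting $\theta=1$ turns $\psi(p)$ into $pI$. In particular, $K=I-H(Y)^{-1}\psi(H)$ is divisible by $\theta$. Let $g\in\mathcal A$ be the sum of the coefficients of $\theta^0,\dots,\theta^\beta$ in the $(1,1)$ entry of
\begin{equation}\label{series}
\sum_{j=0}^{\beta}\psi(\bu)\,K^j\,H(Y)^{-1}\,\psi(\bv).
\end{equation}

First, we show that $g=\br w$ if $w$ is as in the statement. Since the bordered table is not full, there are $r\times r$ matrices $X,Z$, a row $\mathbf x$ and a column $\mathbf z$ over $\mathcal A$ with
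\[ H=XZ,\qquad \bv=X\mathbf z,\qquad \bu=\mathbf xZ,\qquad \br w=\mathbf x\mathbf z. \]
As $X(Y)Z(Y)=H(Y)$, the rational matrices $X(Y)$ and $Z(Y)$ are invertible. Hence $\psi(X)$ and $\psi(Z)$ are invertible as power series in $\theta$. Cancelling them gives
\[ \psi(\br w)=\psi(\bu)\psi(H)^{-1}\psi(\bv)=\sum_{j\ge0}\psi(\bu)K^jH(Y)^{-1}\psi(\bv). \]
Every branch of $w$ has length at most $|w|$, so the left side has degree at most $\beta$ in $\theta$. The terms with $j>\beta$ do not contribute to these degrees. Setting $\theta=1$ in the polynomial on the left shows that $g=\br w$.

Second, we represent $g$ compactly. Say that an acyclic graph with labelled edges computes the matrix whose $(i,j)$ entry is the sum, over the paths from source $i$ to sink $j$, of the products of the labels. As in Lemma \ref{point}, the tables $\bu$, $H$ and $\bv$ are computed by graphs of polynomial size. Applying $\psi$ replaces each vertex by $D$ copies. Sums and products are parallel and series compositions, so \eqref{series} has a graph of polynomial size. To keep only the powers $\theta^0,\dots,\theta^\beta$, attach to each vertex a counter with values $0,\dots,\beta$.

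The result is a graph for $g$ whose adjacency matrix is $F_0+\sum_\gamma F_\gamma\gamma$, where the $F$'s are rational and $F_0$ is nilpotent. Put $F'_\gamma=(I-F_0)^{-1}F_\gamma$ and extend $F'$ multiplicatively to strings. The coefficient of a string $\pi$ in $g$ is then $\xi F'_\pi\eta$, where the row $\xi$ marks the source and $\eta$ is the column of $(I-F_0)^{-1}$ belonging to the sink. All these data are computed in polynomial time.

Third, we decode. The residual $\pi^{-1}g$, in which the coefficient of $\rho$ is that of $\pi\rho$ in $g$, is represented by the row $\xi F'_\pi$. Two rows represent the same polynomial exactly when their difference annihilates the span of all the columns $F'_\rho\eta$. A basis of this span is found in polynomial time by closing $\{\eta\}$ under the $F'_\gamma$, as in \cite{tzeng}.

Explore the distinct non-zero residuals of $g$ breadth first, and give up if there are more than $\beta+1$. Only strings of length at most $\beta+1$ are used, so all numbers have polynomial length. If $g=\br w$ for a tree $w$, the non-zero residuals are $1$ and the polynomials $\br{w'}$ for the subtrees $w'$ of $w$. The automaton that we find is then the graph of $w$ with its final vertex. Accordingly, if the automaton found is that of a tree, we return the tree. In all other cases, including $g=0$, we return $\bot$.
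\end{proof}

\section{The learning models}

\begin{Definition}
A \emph{translation query} submits a tree $t$ and receives $f(t)$. An \emph{equivalence query} submits a hypothesis, and receives either confirmation that it computes $f$ or an input on which it does not. A class of transducers is \emph{polynomially learnable with queries} if some algorithm finds a correct hypothesis for each member $M$, and the time it has used is at every moment polynomial in $|M|$ and the size $m$ of the largest counterexample so far. Hypotheses must be evaluable in time polynomial in their own length and the size of the input.
\end{Definition}

These are the queries of \cite{vilar}. Our translation query returns an output, whereas that of \cite{bh} confirms or denies a proposed one. Replacing equivalence queries by random tests \cite{ang88} gives PAC learning with translation queries.

\begin{Definition}
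A \emph{sample} of $f$ is a finite set of pairs $\langle t,f(t)\rangle$, with the inputs written out without sharing. A class is \emph{identifiable from polynomially many examples} if there is a polynomial-time algorithm with the following property. Each member $M$ has a sample $CS$, of cardinality polynomial in $|M|$, such that the algorithm returns a correct hypothesis on every sample containing $CS$.
\end{Definition}

As in \cite{lmn,bln16}, the bound is on the number of examples and not on their length. If $f$ is partial, our samples may contain pairs $\langle t,\bot\rangle$. If $f$ is total, they contain only ordinary input-output pairs.

\section{Arbitrary partial transducers are not learnable}

The domain of an LAT is decided by its look-ahead. Some condition of this kind is needed. Angluin and Kharitonov \cite{ak} proved that finite intersections of deterministic finite automata cannot be predicted in polynomial time with membership queries, assuming that RSA is hard to invert. The following is a direct consequence.

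\begin{Proposition}
Under the same assumption, deterministic top-down transducers with missing rules are not polynomially learnable with queries, even without look-ahead.
\end{Proposition}

\begin{proof}
Regard a word as a unary tree with leaf $\#$. Given automata with disjoint state sets and initial states $p_1,\dots,p_a$, take the rule $p(\sigma(x))\to p'(x)$ for each transition from $p$ to $p'$ on $\sigma$. Take the rule $p(\#)\to\omega$ for accepting states $p$ only. Let the axiom be a binary tree with leaves $p_1(x),\dots,p_a(x)$. The translation is one fixed tree on the intersection of the languages, and it is undefined elsewhere. A learner would therefore learn the intersection from membership and equivalence queries, and hence predict it with membership queries.
\end{proof}

\section{Learning with translation queries}

\subsection{Transducers with look-ahead}

A \emph{table hypothesis} consists of contexts $C_1,\dots,C_r$, trees $b_1,\dots,b_r$, an integer $\nu\geq1$ in unary, and the stored values
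\[ H=(f(C_i[b_j]))_{i,j\le r},\qquad f(b_j),\qquad f(C_i[\sigma(b_{j_1},\dots,b_{j_\ell})]) \]
for all $\sigma\in\Sigma$ and all indices. We require $H$ to be full. Algorithm \ref{eval} evaluates the hypothesis by replacing the stored trees $b_j$ with the actual subtrees, one argument at a time.

\begin{algorithm}[H]
\caption{Evaluating a table hypothesis}\label{eval}
\KwData{A table hypothesis and an input tree $t$.}
$\beta\leftarrow\nu\big(1+|t|+\sum_i(|C_i|+|b_i|)\big)$\;
\For{each distinct subtree $s=\sigma(s_1,\dots,s_\ell)$ of $t$, children first}{
  $g_0(i;j_1,\dots,j_\ell)\leftarrow f(C_i[\sigma(b_{j_1},\dots,b_{j_\ell})])$ for all indices\;
  \For{$a=1,\dots,\ell$ and all $i,j_{a+1},\dots,j_\ell\le r$}{
    $\bu\leftarrow\big(g_{a-1}(i;j,j_{a+1},\dots,j_\ell)\big)_{j\le r}$\;
    $g_a(i;j_{a+1},\dots,j_\ell)\leftarrow\DIV(\bu,H,\bv(s_a),\beta)$\;
  }
  $\bv(s)\leftarrow(g_\ell(i))_{i\le r}$\;
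}
\Return $\DIV\big((f(b_j))_{j\le r},H,\bv(t),\beta\big)$\;
\end{algorithm}

There are at most $1+d\,r^d|t|$ calls to $\DIV$, and every result has size at most $\beta$. Evaluation therefore takes polynomial time, whether or not the hypothesis is right.

Each call has a \emph{subject} $(C,s')$. In the inner loop it is
\[ C=C_i[\sigma(s_1,\dots,s_{a-1},\square,b_{j_{a+1}},\dots,b_{j_\ell})],\qquad s'=s_a, \]
and in the last line it is $(\square,t)$. A call is \emph{correct} if it returns $f(C[s'])$.

\begin{Lemma}\label{firsterror}
Suppose that a table hypothesis is wrong on $t$, and let $(C,s')$ be the subject of the first incorrect call. Then either $|f(C[s'])|>\nu|C[s']|$, or adjoining $C$ to the contexts and $s'$ to the trees gives a full table.
\end{Lemma}

\begin{proof}
An incorrect call exists because the last call is one. The arguments of the first such call are stored values or results of correct calls. They are therefore $\bu=(f(C[b_j]))_j$ and $\bv=(f(C_i[s']))_i$, and the enlarged table is $H$ bordered by $\bu$, $\bv$ and $w=f(C[s'])$. By the choice of $\beta$ we have $\nu|C[s']|\le\beta$. If both alternatives failed, the call would return $w$ by Theorem \ref{divide}.
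\end{proof}

\begin{algorithm}[H]
\caption{Learning a table hypothesis}\label{learn}
$r\leftarrow0$ and $\nu\leftarrow1$\;
\While{an equivalence query returns a counterexample $t$}{
  run Algorithm \ref{eval} on $t$, checking each call by a translation query\;
  let $(C,s')$ be the subject of the first incorrect call\;
  \eIf{$|f(C[s'])|>\nu|C[s']|$}{$\nu\leftarrow2\nu$\;}{
    $r\leftarrow r+1$, $C_r\leftarrow C$, $b_r\leftarrow s'$\;
    obtain the new stored values by translation queries\;}
}
\end{algorithm}

\begin{Lemma}\label{finiterank}
Let $f$ have rank at most $N$, and suppose that $|f(t)|\le c|t|$ for all $t$, where $c\geq1$. Algorithm \ref{learn} learns $f$ with at most $N+\lceil\log_2c\rceil+1$ equivalence queries, in time polynomial in $N$, $c$, $m$ and the size of the alphabets.
\end{Lemma}

\begin{proof}
By Lemma \ref{firsterror}, $H$ remains full, so $r\le N$. The value $\nu$ is doubled only while $\nu<c$. This bounds the number of rounds and shows that $\nu\le2c$. Every $b_j$ is a subtree of a counterexample, so $|b_j|\le m$. A new context is $\square$ or exceeds an old one in size by at most $dm+1$, so $|C_i|\le1+N(dm+1)$. Thus all queries, answers and hypotheses have polynomial size, and each round takes polynomial time.
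\end{proof}

\subsection{Bottom-up transducers}\label{bu-section}

We now let $k=1$, write $M(s)$ for $M_1(s)$, and construct hypotheses that are transducers. In this subsection $n$ is an upper bound on $|Q|$ that the learner knows.

The learner keeps a growing set $E$ of contexts, initially $\{\square\}$. Put $\col(s)=(f(C[s]))_{C\in E}$ and $G_q=(G_q(C))_{C\in E}$, so that
\[ \col(s)=G_{\delta(s)}[M(s)]. \]
The learner obtains columns by translation queries. The patterns $G_q$ appear only in the analysis.

\begin{Lemma}\label{pigeon}
Suppose that $n+1$ trees have distinct columns on a line $L$. Then two of them, $b$ and $b'$, have the same look-ahead state $q$. Moreover, $M(b)\ne M(b')$, $G_q$ is open, and $L=\overline{G_q}$.
\end{Lemma}

\begin{proof}
The pair exists by the pigeonhole principle. Its columns $G_q[M(b)]$ and $G_q[M(b')]$ are distinct, so $M(b)\neq M(b')$ and $G_q$ is open. Both columns lie on $L$ and on $\overline{G_q}$, and Corollary \ref{lines}(1) applies.
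\end{proof}

We call $b,b'$ a \emph{pure pair}. The learner does not know which pairs are pure.

\subsubsection{States and breaks}

A state $e$ of the hypothesis has a pattern $A_e$ and a set $B_e$ of input trees, called its \emph{base}. There are two kinds of state.
\begin{itemize}
\item A \emph{column state} has $B_e=\{b\}$ and $A_e=\col(b)$.
\item A \emph{line state} has a line as its pattern, and its base consists of $n+1$ trees with distinct columns on that line.
\end{itemize}
A tree $s$ \emph{fits} $e$ if $\col(s)=A_e[v]$ for some tree $v$. For a line state, let $v_e(s)$ be this coordinate. For a column state, let $v_e(s)$ be a fixed leaf.

\begin{Definition}
Let $S\supseteq B_e$ be a finite set of trees that fit $e$. A context $C$ \emph{breaks} $e$ on $S$ if there is no $p\in T_\Omega(\{x\})\cup\{\bot\}$ such that $f(C[s])=p[v_e(s)]$ for all $s\in S$.

Let $\sigma$ have rank $\ell$, and let $S_1,\dots,S_\ell$ be such sets for states $e_1,\dots,e_\ell$. The grid $S_1\times\dots\times S_\ell$ is \emph{consistent for $\sigma$} if, for each $i$, no context
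\[ C[\sigma(s_1,\dots,s_{i-1},\square,s_{i+1},\dots,s_\ell)],\qquad C\in E,\quad s_j\in S_j, \]
breaks $e_i$ on $S_i$.
\end{Definition}

For a column state, a break means that $f(C[s])$ is not constant on $S$. For a line state, breaks are detected by Lemma \ref{interp}.

\begin{Lemma}\label{extend}
Let $S_1\times\dots\times S_\ell$ be consistent for $\sigma$. For each $i$, let $S_i'\subseteq S_i$ be non-empty, and suppose that it has two members with different coordinates if $e_i$ is a line state. Let $A$ be a pattern, and let $\tau$ be a term in the variables $x_i$ for which $e_i$ is a line state. If
\begin{equation}\label{rule}
\col(\sigma(s_1,\dots,s_\ell))=A\big[\tau[v_{e_1}(s_1),\dots,v_{e_\ell}(s_\ell)]\big]
\end{equation}
holds on $\prod_iS_i'$, then it holds on $\prod_iS_i$.
\end{Lemma}

\begin{proof}
Enlarge the factors from $S'_i$ to $S_i$ one at a time, fixing the other arguments at each step. If $e_i$ is a column state, both sides are constant on $S_i$. If $e_i$ is a line state, each side is a pattern evaluated at $v_{e_i}(s_i)$; for the left side this is consistency. The two patterns agree at two coordinates, so they are equal by Lemma \ref{interp}.
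\end{proof}

\subsubsection{Building a transducer}

A rule $(\sigma,e_1,\dots,e_\ell)\mapsto(e,\tau)$ specifies a target state $e$ and a right-hand side $\tau$. To \emph{restart} is to discard all states and rules and begin Algorithm \ref{build} again with the enlarged $E$.

\begin{algorithm}[H]
\caption{Building a bottom-up transducer from $E$}\label{build}
start with no states and no rules\;
\While{some tuple $(\sigma,e_1,\dots,e_\ell)$, with $\ell\ge0$, has no rule}{
  \If{$\prod_iB_{e_i}$ is not consistent for $\sigma$}{add one breaking context to $E$ and restart\;}
  $T\leftarrow\{\sigma(b_1,\dots,b_\ell):b_i\in B_{e_i}\}$\;
  \eIf{all members of $T$ have the same column}{
    choose $s\in T$\;
    \uIf{$s$ fits an existing state}{let $e$ be such a state\;}
    \uElseIf{$\col(s)$ lies on a line with the patterns of $n$ column states}{create a line state $e$ from these $n+1$ trees\;}
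    \Else{create a column state $e$ with base $\{s\}$\;}
    $\tau\leftarrow v_e(s)$\;
  }{
    let $L$ be the line through two distinct columns of members of $T$\;
    let $e$ be the state with pattern $L$, created if necessary with a base from $T$\;
    interpolate $\tau$ so that \eqref{rule} holds on $\prod_iB_{e_i}$ with $A=L$\;
  }
  \If{$e$ is a line state and $A_e$ has no open entry at a context of depth $<n$}{anchor $e$, as described below, and restart\;}
  add the rule $(\sigma,e_1,\dots,e_\ell)\mapsto(e,\tau)$\;
}
\Return the transducer with these rules and axioms $\ax(e)=A_e(\square)$\;
\end{algorithm}

To \emph{anchor} $e$, choose $C\in E$ with $A_e(C)$ open. Then $f(C[b])\ne f(C[b'])$ for all distinct $b,b'\in B_e$. For each such pair separately, shorten $C$ for as long as this inequality can be preserved. A shortening step replaces $C_1[C_2[C_3]]$ by $C_1[C_3]$, where $C_2\ne\square$. Add to $E$ every resulting context that has depth less than $n$.

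\begin{Lemma}\label{builds}
Every step of Algorithm \ref{build} can be carried out. Every rule satisfies \eqref{rule} on $\prod_iB_{e_i}$ with $A=A_e$, and it uses only the variables of line states. Between restarts, at most $n$ line states and $n^2$ column states are created.
\end{Lemma}

\begin{proof}
The first two claims are clear when all members of $T$ have the same column. For the other case, let $I$ be the set of those $i$ for which $e_i$ is a line state. For $i\in I$, let $S_i'\subseteq B_{e_i}$ be a pure pair, with look-ahead state $q_i$, and write $G_{q_i}=A_{e_i}[u_i]$. Then $v_{e_i}(b)=u_i[M(b)]$ for $b\in S'_i$. For $i\notin I$, let $S'_i=B_{e_i}=\{b_i\}$ and $q_i=\delta(b_i)$.

Let $q$ be the look-ahead state that $M$ assigns to $(\sigma,q_1,\dots,q_\ell)$. Let $z$ be the corresponding right-hand side, with $M(b_i)$ substituted for $x_i$ when $i\notin I$. On $\prod_iS_i'$ we have
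\[ \col(\sigma(s_1,\dots,s_\ell))=G_q\big[z[M(s_i):i\in I]\big]. \]
If $G_q[z]$ contained no variable, Lemma \ref{extend} would show that all members of $T$ have the same column. So $G_q$ is open, and $G_q[z]=L[z']$ for $L=\overline{G_q}$ and some term $z'$.

Fix $i\in I$ and trees $s_j\in S'_j$ for $j\ne i$, and let $a$ assign $M(s_j)$ to $x_j$. By consistency, there is a pattern $B$ with $\col(\sigma(s_1,\dots,s_\ell))=B[v_{e_i}(s_i)]$ for all $s_i\in B_{e_i}$. Hence $L[z'_a]$ and $B[u_i]$ agree at the two values $M(b)$, $b\in S'_i$, and are equal. Lemma \ref{joint} now gives a term $\tau$ with $z'=\tau[u_i[x_i]:i\in I]$. Thus \eqref{rule} holds with $A=L$ on $\prod_iS'_i$, and by Lemma \ref{extend} it holds on $\prod_iB_{e_i}$.

Consequently, $L$ is the line that the algorithm finds, and interpolation succeeds. Some $x_i$ occurs in $\tau$. Varying only the $i$th argument gives $n+1$ members of $T$ with distinct columns, so a base is available.

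The line states have distinct patterns, each of the form $\overline{G_q}$, so there are at most $n$ of them. Suppose that $n+1$ column states had bases with the same look-ahead state $q$. Their columns would be distinct and would lie on $\overline{G_q}$. The last of them would then have been created as a line state. So there are at most $n^2$ column states.
\end{proof}

\subsubsection{Counterexamples}

\begin{Lemma}\label{counter}
From a counterexample $t$ to the output of Algorithm \ref{build}, one can find in polynomial time a context that breaks one of its states.
\end{Lemma}

\begin{proof}
Suppose that the hypothesis reaches state $e$ with value $v$ on a tree $s$. Call $s$ \emph{sound} if $\col(s)=A_e[v]$. The entry at $\square$ shows that $t$ is not sound. Use translation queries to find an unsound subtree $s=\sigma(s_1,\dots,s_\ell)$ whose children are sound, and let $e_i$ be the state reached on $s_i$. Then $s_i$ fits $e_i$, and its value is $v_{e_i}(s_i)$.

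Put $S_i=B_{e_i}\cup\{s_i\}$. If $\prod_iS_i$ were consistent for $\sigma$, Lemmas \ref{builds} and \ref{extend} would make $s$ sound. So the consistency test finds a break.
\end{proof}

The learner submits the output of Algorithm \ref{build} as an equivalence query. On receiving a counterexample, it adds the context of Lemma \ref{counter} to $E$ and restarts.

\begin{Lemma}\label{count}
In an entire run, the learner anchors at most $n$ times and adds at most $n^2(h+5)$ breaking contexts.
\end{Lemma}

\begin{proof}
Call $q\in Q$ \emph{anchored} if $G_q(C)$ is open for some $C\in E$ of depth less than $n$. Suppose that the learner anchors $e$. Let $b,b'\in B_e$ be a pure pair, with look-ahead state $q$. Since $A_e=\overline{G_q}$ is open in the same entries as $G_q$, the state $q$ is not yet anchored.

A context $C$ separates $b$ from $b'$ exactly when $G_q(C)$ is open. If such a $C$ has depth at least $n$, then two nodes on the path to the hole have the same look-ahead state $q'$ in $C[b]$. Cut $C$ at these nodes as $C_1[C_2[C_3]]$. Then $G_q(C)=G_{q'}(C_1)[w_2[w_3]]$, where $w_2$ and $w_3$ are the terms computed along $C_2$ and $C_3$. All three factors are open. Hence $G_q(C_1[C_3])=G_{q'}(C_1)[w_3]$ is open, and shortening can continue. It therefore ends at depth less than $n$, and $q$ becomes anchored. This happens at most once for each $q$.

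Next consider a break of a column state. Two trees with equal columns, and with look-ahead states $q$ and $q'$, acquire different columns. So the system of term equations $G_q[x]=G_{q'}[y]$ loses a solution. When added equations remove a solution, either the system becomes unsolvable or its most general unifier leaves fewer variables free. There are two variables, so this happens at most three times for each pair $q,q'$. There are thus at most $3n^2$ such breaks.

Finally, consider breaks of line states. A line state that is ever tested has pattern $\overline{G_q}$ for an anchored $q$. For anchored $q$ and any $q'$, write
\[ G_q=L_q[u_q],\quad L_q=\overline{G_q},\qquad W_{q,q'}=\{v\in T_\Omega: G_{q'}[v]\text{ lies on }L_q\}. \]
By Proposition \ref{context}, the least depth of $x$ in $u_q$ is at most $nh$. If $W_{q,q'}$ has two members, then $G_{q'}$ is a column or, by Corollary \ref{lines}(1), $\overline{G_{q'}}=L_q$. So $W_{q,q'}$ is empty, a singleton, or all of $T_\Omega$.

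Enlarge $E$, and mark the new objects with a star. Apply Corollary \ref{lines}(2) to the restriction of $G_q^*=L^*_q[u^*_q]$ to $E$. It shows that $L_q^*$ restricts to $L_q[w]$, where $u_q=w[u_q^*]$. Hence $W_{q,q'}$ cannot grow. The least depth of $x$ in $u_q$ cannot increase, and it decreases unless $w=x$.

Suppose that $w=x$ and that no $W_{q,q'}$ shrinks for this $q$. If $\col(s)=L_q[v]$, then $M(s)\in W_{q,\delta(s)}$, so $\col^*(s)$ lies on $L^*_q$. Restricting to $E$ shows that its coordinate is still $v$. Thus $f(C[s])=L_q^*(C)[v]$ for each new context $C$, and $C$ does not break a state with pattern $L_q$.

Every break of a line state therefore reduces one of the $n$ depths or shrinks one of the $n^2$ sets. There are at most $n^2h+2n^2$ such breaks.
\end{proof}

\subsection{Learnability of tree transducers}

\begin{Theorem}\label{main}
LATs, and in particular all total deterministic top-down tree transducers with regular look-ahead, are polynomially learnable with queries. The learner is deterministic, needs no bound on the target, and asks at most $n(k+1)+\lceil\log_2|M|\rceil+1$ equivalence queries.
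\end{Theorem}

\begin{proof}
By Propositions \ref{context}(1) and \ref{rank}, Lemma \ref{finiterank} applies with $c=|M|$ and $N=n(k+1)$.
\end{proof}

\begin{Theorem}\label{passive}
LATs are identifiable from polynomially many examples, using table hypotheses. With $N=n(k+1)$, a characteristic sample of at most $|\Sigma|N^{d+1}+N^2+N+1$ examples suffices.
\end{Theorem}

\begin{proof}
Order the pairs $(C,s)$ length-lexicographically by their written form. Starting from the empty table, repeatedly adjoin the least pair that gives a larger full table. By Proposition \ref{rank}, this stops with pairs $(C_1,b_1),\dots,(C_r,b_r)$, where $r\le N$. By Proposition \ref{context}(1), the integer $\lceil|f(t)|/|t|\rceil$ attains a maximum $c$. Let $CS$ consist of the examples giving the stored values for these contexts and trees, together with one example that attains $c$.

The learner runs the same process on its sample. It considers only those pairs $(C,s)$ for which the sample contains every entry of the enlarged table. Each such pair is obtained by cutting a sample input at one node, so there are polynomially many. Fullness is tested by Lemma \ref{point}. No pair is chosen twice, since a table with a repeated row is not full. The learner takes $\nu$ to be the largest value of $\lceil|f(t)|/|t|\rceil$ in the sample, or $1$ if the sample is empty, and it fills any missing stored value with $\bot$. All of this takes polynomial time.

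Suppose that the sample contains $CS$. By induction, the least admissible pair is available at every step. So the learner finds exactly the pairs $(C_i,b_i)$, all their stored values, and $\nu=c$. Neither alternative of Lemma \ref{firsterror} can hold for this hypothesis. It is therefore right on every input.
\end{proof}

\begin{Theorem}\label{proper}
Deterministic bottom-up tree transducers are polynomially learnable with queries by a deterministic algorithm all of whose hypotheses are deterministic bottom-up tree transducers. Given a bound $n$ on the number of states, it asks at most $n^2(h+5)+1$ equivalence queries, and each hypothesis has at most $n^2+n$ states.
\end{Theorem}

\begin{proof}
Use the learner of Section \ref{bu-section}. Each unsuccessful equivalence query adds a breaking context, so the two bounds follow from Lemmas \ref{count} and \ref{builds}. Moreover, $|E|\le1+n^2(h+5)+n\binom{n+1}{2}$.

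Between restarts there are at most $2n^2+n$ base trees. The children of a base tree are base trees, so each has size at most $2n^2+n$. A breaking context exceeds some member of $E$ in size by at most $1+d\max(m,2n^2+n)$, and shortening does not increase size. Hence all queries have polynomial size. By Proposition \ref{context}(1), so do all answers.

Lines are computed directly from answers, coordinates are subtrees of answers, and right-hand sides are interpolated from coordinates. Lemma \ref{interp} and Corollary \ref{lines} do this in polynomial time. Between restarts we treat at most $|\Sigma|(n^2+n)^d$ rules, and every grid has at most $(n+2)^d$ members. The total time is polynomial.

If no bound is given, try $\mu=1,2,4,\dots$ as a bound on both $n$ and $h$. Abandon a run as soon as a step cannot be carried out or a count from Lemma \ref{builds} or \ref{count} is exceeded. The time analysis used only those counts, so each run is polynomial in $\mu$, $|M|$ and $m$. A run with $\mu\ge\max(|Q|,h)$ succeeds.
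\end{proof}

\section{Related Results}

\subsection{Domains checked from the top}

In \cite{lmn} the domain is recognized by a deterministic top-down tree automaton. An equivalent deterministic bottom-up automaton may be exponentially larger, but our learner does not pay for this conversion.

\begin{Proposition}
Let $f$ be the translation of an LAT $M$, and let $f'$ be its restriction to the language of an unknown deterministic top-down tree automaton with $n'$ states. Algorithm \ref{learn} learns $f'$ in time polynomial in $|M|$, $n'$ and $m$.
\end{Proposition}

\begin{proof}
Let $\chi_p(s)$ be $1$ if the automaton accepts $s$ from state $p$, and $0$ otherwise. On a context $C$, the automaton either fails away from the hole or reaches the hole in a unique state $p$. Accordingly, $\br{f'(C[s])}$ is $0$ or $\br{f(C[s])}\chi_p(s)$. The proof of Proposition \ref{rank}, with the functions $\phi_{q,j}\chi_p$, shows that $f'$ has rank at most $n'n(k+1)$. Now apply Lemma \ref{finiterank}.
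\end{proof}

\subsection{The cost of normalization}

The polynomial-time normalization of \cite{fsm} assumes that every state produces either no output or infinitely many outputs. In our notation, $\{M(s):\delta(s)=q\}$ must be a single dummy value or infinite, for each reachable $q$. A learning bound measured against such a transducer would be much weaker than Theorem \ref{proper}.

\begin{Proposition}\label{blowup}
For every $p$ there is a bottom-up transducer with $p+2$ states such that every equivalent one satisfying this assumption has at least $2^{2^p}$ states.
\end{Proposition}

\begin{proof}
Take the identity on the perfect binary trees of height $p$ with two leaf symbols. One state for each height and a sink suffice. In any equivalent transducer, a state with a defined axiom is reached only by members of the finite domain. Under the assumption it holds a single value, so it accounts for a single translation. There are $2^{2^p}$ different translations.
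\end{proof}

\section{Conclusion}

Regular look-ahead can be learned together with the transducer that uses it, in time polynomial in the smallest description of the two. The antichains that describe alternative outputs in \cite{bh} also describe copied outputs. Ordering them gives a learner for bottom-up transducers that stays within the class. Dividing by tables gives a learner for any number of top-down states.

We have not shown how to obtain a small transducer, in place of a table, when $k\ge2$. We also do not know whether the inputs in the characteristic sample of Theorem \ref{passive} can always be chosen to have polynomial size once equal subtrees are shared.

\begin{thebibliography}{99}

\bibitem{amitsur} S.~A. Amitsur. Rational identities and applications to algebra and geometry. \emph{Journal of Algebra}, 3:304--359, 1966.

\bibitem{ang87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 75(2):87--106, 1987.

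\bibitem{ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2:319--342, 1988.

\bibitem{ak} D.~Angluin and M.~Kharitonov. When won't membership queries help? \emph{Journal of Computer and System Sciences}, 50(2):336--355, 1995.

\bibitem{beimel} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{Journal of the ACM}, 47(3):506--530, 2000.

\bibitem{bh} A.~Beros and C.~de~la Higuera. A canonical semi-deterministic transducer. arXiv:1405.2476, 2014.

\bibitem{bln12} A.~Boiret, A.~Lemay, and J.~Niehren. Learning rational functions. In \emph{Proceedings of DLT}, 2012.

\bibitem{bln16} A.~Boiret, A.~Lemay, and J.~Niehren. Learning top-down tree transducers with regular domain inspection. In \emph{Proceedings of ICGI}, 2016.

\bibitem{boj} M.~Boja\'nczyk. Transducers with origin information. In \emph{Proceedings of ICALP}, 2014. arXiv:1309.6124.

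\bibitem{cohn} P.~M. Cohn. \emph{Free Ideal Rings and Localization in General Rings}. Cambridge University Press, 2006.

\bibitem{eng77} J.~Engelfriet. Top-down tree transducers with regular look-ahead. \emph{Mathematical Systems Theory}, 10:289--303, 1977.

\bibitem{eng80} J.~Engelfriet. Some open questions and recent results on tree transducers and tree languages. In \emph{Formal Language Theory: Perspectives and Open Problems}. Academic Press, 1980.

\bibitem{ems} J.~Engelfriet, S.~Maneth, and H.~Seidl. Look-ahead removal for total deterministic top-down tree transducers. \emph{Theoretical Computer Science}, 616:18--58, 2016. arXiv:1311.2400.

\bibitem{fsm} S.~Friese, H.~Seidl, and S.~Maneth. Earliest normal form and minimization for bottom-up tree transducers. \emph{International Journal of Foundations of Computer Science}, 22(7):1607--1623, 2011.

\bibitem{fkv} Z.~F\"ul\"op, A.~K\"uhnemann, and H.~Vogler. A bottom-up characterization of deterministic top-down tree transducers with regular look-ahead. \emph{Information Processing Letters}, 91(2):57--67, 2004.

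\bibitem{hw} P.~Hrube\v{s} and A.~Wigderson. Non-commutative arithmetic circuits with division. \emph{Theory of Computing}, 11:357--393, 2015.

\bibitem{iqs} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Computational Complexity}, 27:561--593, 2018. Theorem numbering follows arXiv:1512.03531.

\bibitem{lm} S.~Langerman and P.~Morin. Covering things with things. \emph{Discrete and Computational Geometry}, 33:717--729, 2005.

\bibitem{lmn} A.~Lemay, S.~Maneth, and J.~Niehren. A learning algorithm for top-down XML transformations. In \emph{Proceedings of PODS}, 2010.

\bibitem{maneth} S.~Maneth. Equivalence problems for tree transducers: a brief survey. arXiv:1405.5597, 2014.

\bibitem{mw} I.~Maru\v{s}i\'c and J.~Worrell. Complexity of equivalence and learning for multiplicity tree automata. \emph{Journal of Machine Learning Research}, 16:2465--2500, 2015.

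\bibitem{ostia} J.~Oncina, P.~Garc\'{\i}a, and E.~Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 15(5):448--458, 1993.

\bibitem{plotkin} G.~D. Plotkin. A note on inductive generalization. \emph{Machine Intelligence}, 5:153--163, 1970.

\bibitem{strassen} V.~Strassen. Vermeidung von Divisionen. \emph{Journal f\"ur die reine und angewandte Mathematik}, 264:184--202, 1973.

\bibitem{tzeng} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM Journal on Computing}, 21(2):216--227, 1992.

\bibitem{vilar} J.~M. Vilar. Query learning of subsequential transducers. In \emph{Proceedings of ICGI}, pages 72--83, 1996.

\end{thebibliography}
\end{document}
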